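\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\sK}{\mathsf K}
\newcommand{\cL}{\mathcal L}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{The stability of bi-polarization beyond rare opinion updating:\\
two emergent games on dynamical directed graphs of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model of Wang, Liu and Wu in which three opinions co-evolve with a
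directed graph. They showed that an emergent game decides the stability of
bi-polarization in a mean-field equation for rare opinion updating. We drop this
separation of time scales and analyze the stochastic process itself, in the limit
of a large population. The average degree $L$ is $o(N)$ and exceeds every power
of $\log N$, the initial graph is random-like, and the opinion updating
probability $\phi$ ranges from polynomially small values to any constant below
one. Given weak homophily, the polarized states are exponentially stable as a set
if and only if an emergent game has an internal Nash equilibrium, but the game
depends on the time scale. If $\phi L$ is bounded, it is the known game of link
durations. If $\phi L\to\infty$, in particular for every fixed $\phi\in(0,1)$, it
is a game of link survival probabilities, and the opinions follow its replicator
equation. The stability threshold then moves from a harmonic mean of breaking
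probabilities to their arithmetic mean.
\end{abstract}

\section{Introduction}

A population is bi-polarized when it consists of two opposed camps with no
neutral agents between them. A small neutral group may be absorbed by the camps,
or it may grow at their expense. Since agents change their social ties as well as
their opinions, the outcome can depend on which ties are broken. Does it also
depend on how fast they are broken?

Wang, Liu and Wu \cite{WLW} gave a necessary and sufficient condition for
stability when ties change infinitely fast. Their opinions follow the constrained
voter rule \cite{VR}, and a link between opinions at distance $r\in\{0,1,2\}$
breaks with probability $K_r$. Given $K_0<K_1$, bi-polarization is stable in
their mean-field equation exactly when the game with payoffs $1/K_r$ has an
internal Nash equilibrium. Payoffs built from link durations also arise in other
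models with fast linking \cite{PTN,WW}.

Less is known at other time scales. The extension is left open in \cite{WLW}. An
analytical approximation for a related model at arbitrary time scales is proposed
in \cite{XW}. Rigorous results exist for co-evolving voter models with two
opinions on dense undirected graphs \cite{BS,BBHM,AHR}. These models have no
neutral opinion, and their update rules differ from those of \cite{WLW}.

We give the extension for graphs of large degree $L$, under assumption
\eqref{ass} below and for random-like initial graphs. The relevant parameter is
$\phi L$, where $\phi$ is the probability of an opinion update. If $\phi L$ is
bounded, the links of a neutral agent need not reach equilibrium before she
changes her opinion, and the invasion depends on the linking speed. Nevertheless
the criterion of \cite{WLW} remains exact. If $\phi L\to\infty$, that criterion
is in general false, and we find the game that replaces it. Both results concern
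exponential stability, both are proved for the stochastic process without a
closure approximation, and neither needs homophily.

Section~\ref{sec:model} describes the model. Section~\ref{sec:games} derives the
two stability conditions and their games. Section~\ref{sec:example} gives an
example, and Section~\ref{sec:concl} concludes. The probabilistic proofs are in
the appendices.

\section{Co-evolutionary model}\label{sec:model}

The model is that of \cite{WLW}. There are $N$ agents and $NL$ directed links,
with no loops and at most one link between two agents. We write $A_{ij}=1$ if
$(i,j)$ is a link, and then call $i$ the student and $j$ the teacher. Agent $i$
holds an opinion $X_i\in\{+,\odot,-\}$, where $\odot$ is neutral. Let $\one_m$ be
the indicator vector of the agents with opinion $m$, and $x_m$ their fraction.
Let $\pi_{mn}$ be the fraction of links whose student holds $m$ and whose teacher
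holds $n$. Then $y_m=\sum_n\pi_{mn}$ is the fraction of opinion $m$ when agents
are weighted by out-degree.

\subsection{Opinion dynamics}

With probability $\phi$, a step selects a uniform agent and a uniform one of her
teachers, if she has any. She adopts the teacher's opinion unless one of the two
holds $+$ and the other holds $-$.

\subsection{Linking dynamics}

With probability $1-\phi$, a step selects a uniform link $(i,j)$. It breaks with
probability $\sK_{ij}=K_{X_iX_j}$, where, in the order $+,\odot,-$,
\[
K=\begin{pmatrix}K_0&K_1&K_2\\K_1&K_0&K_1\\K_2&K_1&K_0\end{pmatrix},
\qquad K_0,K_1,K_2\in(0,1).
\]
A fair coin decides which endpoint keeps its end of the link. The other end moves
to a uniform agent that is distinct from, and not yet adjacent to, the keeper.
\emph{Weak homophily} means $K_0<K_1$, and \emph{strong homophily} means
$K_0<K_1<K_2$.

\subsection{Time scales and initial states}

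We let steps occur at rate $N/\phi$. Each agent is then selected at rate $1$, and
each link at rate
\[
\rho=\frac{1-\phi}{\phi L}.
\]
Put $\hat\rho=\min\{1,\rho\}$. The matrix $K$ and a constant $C_0\ge2$ are fixed,
while $L$ and $\phi$ may depend on $N$. Throughout, $N\to\infty$ and
\begin{equation}\label{ass}
\frac LN\to0,\qquad \frac{L}{(\log N)^k}\to\infty\ \text{ for every }k,\qquad
N^{-C_0}\le\phi\le1-\frac1{C_0}.
\end{equation}
Thus $\rho\ge1/(C_0L)$. Moreover, $\phi L$ is bounded if and only if $\rho$ is
bounded away from zero, and $\phi L\to\infty$ if and only if $\rho\to0$. The
separation of time scales in \cite{WLW} corresponds to $\rho\to\infty$. We write
``whp'' for ``with probability tending to one''.

\begin{definition}\label{def:adm}
A sequence of initial states is \emph{admissible} if all in- and out-degrees lie
in $[L/C_0,C_0L]$ and $\|A(0)/L-W(0)\|\le L^{-1/4}$ in operator norm, for some
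symmetric matrix $W(0)$ whose entries lie in $[1/(C_0N),C_0/N]$ and sum to $N$.
The initial opinions are arbitrary.
\end{definition}

All initial states below are admissible. The uniformly random graph is whp
admissible. If $C_0$ is large enough, so is the equilibrium graph of the linking
dynamics for any frozen opinions (Remark~\ref{rem:adm}).

\section{Two emergent games predict the stability of bi-polarization}
\label{sec:games}

As in \cite{WLW}, stability is a property of the whole segment of polarized
states $(\xi,0,1-\xi)$. We include its endpoints and ask for exponential
attraction.

\begin{definition}\label{def:stable}
Bi-polarization is \emph{stable} if there are $\delta_0,C_1,\gamma>0$ with the
following property. For every $\delta\in(0,\delta_0]$, every admissible sequence
with $x_\odot(0)\to\delta$, and every $\tau>0$, whp
\[
x_\odot(t)\le C_1\delta e^{-\gamma\hat\rho t}\qquad\text{for all }t\le\tau/\hat\rho .
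\]
It is \emph{strongly unstable} if there is $\varepsilon>0$ such that, for every
small $\delta>0$, there are $\tau$ and an admissible sequence with
$x_\odot(0)\to\delta$ for which whp $x_\odot$ reaches $\varepsilon$ by time
$\tau/\hat\rho$.
\end{definition}

We consider two symmetric games with strategies $+,\odot,-$:
\[
M_{mn}=\frac1{K_{mn}},\qquad \widetilde M_{mn}=1-K_{mn}.
\]
The game $M$ is that of \cite{WLW}, and it pays the mean duration of a link. The
game $\widetilde M$ pays the probability that a link survives one selection.

We begin with bounded $\phi L$. For $\xi\in[0,1]$, put $\xi_+=\xi$, $\xi_-=1-\xi$
and
\[
f_\pm=\frac{\xi_\pm}{K_0}+\frac{\xi_\mp}{K_2},\qquad
\bar f=\xi_+f_++\xi_-f_-,\qquad
\theta=\frac{\rho K_1K_2f_+f_-}{\rho K_1K_2f_+f_-+\bar f}.
\]
Here $f_\pm$ are the payoffs of the two camps in $M$. The following quantity acts
as a reproduction number, in the sense of \cite{DHM}, for the neutral opinion:
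\begin{equation}\label{R}
R(\xi,\rho)=\frac1{K_1}\left[\theta\Big(\frac{\xi_+}{f_+}+\frac{\xi_-}{f_-}\Big)
+\frac{1-\theta}{\bar f}\right].
\end{equation}

\begin{lemma}\label{lem:R}
Let $\phi L$ be bounded, let $\gamma_0>0$, and let
$x(0)\to((1-\delta)\xi_+,\delta,(1-\delta)\xi_-)$ with $\delta>0$.
\begin{enumerate}
\item[(i)] Suppose $R(\xi,\rho)\le1-\gamma_0$ for all $N$. There are
$\delta_0,C,c>0$, depending only on $K,C_0,\gamma_0$ and $\sup\phi L$, such that
for $\delta\le\delta_0$ and every $\tau$, whp $x_\odot(t)\le C\delta e^{-ct}$ and
$|x(t)-x(0)|\le C\delta$ for all $t\le\tau$.
\item[(ii)] Suppose $R(\xi,\rho)\ge1+\gamma_0$ for all $N$. There is
$\varepsilon>0$ such that, for every small $\delta$, whp $x_\odot$ reaches
$\varepsilon$ by some time $\tau(\delta)$.
\item[(iii)] Suppose $R(\xi,\rho)\ge1$ for all $N$. For all $C_1,\gamma>0$ and
every small $\delta$, there is $\tau$ such that whp
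$x_\odot(t)>C_1\delta e^{-\gamma t}$ for some $t\le\tau$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:R}. As $\rho\to\infty$, $R-1$ tends to the
transversal eigenvalue of the mean-field equation of \cite{WLW}. In general $R$
depends on $\rho$, but its maximum over the segment does not.

\begin{lemma}\label{lem:max}
For every $\rho>0$,
\[
R(0,\rho)=\frac{K_0}{K_1},\qquad
R(\tfrac12,\rho)=\frac{2K_0K_2}{K_1(K_0+K_2)},
\]
and the larger of these two numbers is $\max_\xi R(\xi,\rho)$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $1/\bar f\le\xi_+/f_++\xi_-/f_-$, with equality at
$\xi=0$ and $\xi=\frac12$. With $q=\xi_+\xi_-\in[0,\frac14]$ and $M_r=1/K_r$,
\[
\frac{\xi_+}{f_+}+\frac{\xi_-}{f_-}=\frac{M_2+2(M_0-M_2)q}{M_0M_2+(M_0-M_2)^2q}.
\]
This is monotone in $q$. It equals $1/M_0$ at $q=0$ and $2/(M_0+M_2)$ at
$q=\frac14$.
\end{proof}

When $\phi L\to\infty$, the opinions are reshuffled many times during the life of
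a link, and the second game takes over.

\begin{lemma}\label{lem:rep}
Let $\phi L\to\infty$ and $x_\odot(0)\to\delta\in(0,1)$. Let $Y$ solve the
replicator equation
\begin{equation}\label{rep}
\frac{dY_m}{ds}=\frac12Y_m\big[(\widetilde MY)_m-Y^{\top}\widetilde MY\big],
\qquad Y(0)=y(0).
\end{equation}
Then $\sup_{s\le\tau}|y(s/\rho)-Y(s)|\to0$ in probability for every $\tau$.
Moreover, $x(s/\rho)-Y(s)\to0$ in probability for every $s>0$.
\end{lemma}

The proof is in Appendix~\ref{app:rep}. The hardest case is fixed $\phi$. The
drift in \eqref{rep} is then of order $1/L$ per unit of time $t$, which is also
the order of the correlation between a student and one of her teachers. We show
that these correlations cancel to leading order.

\begin{lemma}\label{lem:nash}
Given weak homophily, $M$ has an internal Nash equilibrium if and only if
$K_1>2K_0K_2/(K_0+K_2)$, and $\widetilde M$ has one if and only if
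$K_1>(K_0+K_2)/2$.
\end{lemma}

\begin{proof}
The first statement is Lemma~5 of \cite{WLW}, and one calculation covers both.
Let $p_r$ be the payoff at distance $r$, so $p_0>p_1$. An internal point $x$ is a
Nash equilibrium when its three payoffs are equal. The payoffs of $+$ and $-$ are
equal if $x_+=x_-$. For any $x$, their average minus the payoff of $\odot$ is
\[
(1-x_\odot)\Big(\frac{p_0+p_2}2-p_1\Big)-x_\odot(p_0-p_1).
\]
This vanishes for some $x_\odot\in(0,1)$ if and only if $p_0+p_2>2p_1$.
\end{proof}

\begin{theorem}\label{thm}
Assume \eqref{ass}, and let stability be as in Definition~\ref{def:stable}.
\begin{enumerate}
\item[(i)] If $\phi L$ is bounded, bi-polarization is stable if and only if
\[
K_1>\max\Big\{K_0,\ \frac{2K_0K_2}{K_0+K_2}\Big\}.
\]
\item[(ii)] If $\phi L\to\infty$, in particular if $\phi\in(0,1)$ is fixed,
bi-polarization is stable if and only if
\[
K_1>\max\Big\{K_0,\ \frac{K_0+K_2}2\Big\}.
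\]
\end{enumerate}
In both cases it is strongly unstable if the inequality is strictly reversed.
Given weak homophily, stability is equivalent to the existence of an internal
Nash equilibrium of $M$ in case (i), and of $\widetilde M$ in case (ii).
\end{theorem}

\begin{proof}
In case (i), $\hat\rho$ is bounded away from zero. We may pass to subsequences
along which $x(0)$ converges, because the constants in Lemma~\ref{lem:R}(i) do
not depend on $\xi$. The claims then follow from Lemmas~\ref{lem:R}
and~\ref{lem:max}, with $\xi\in\{0,\frac12\}$ for the negative statements.

In case (ii), whp $cx_\odot\le y_\odot\le Cx_\odot$ up to time $\tau/\rho$, with
constants independent of $\tau$ (Lemma~\ref{lem:graph}(a) below). By
Lemma~\ref{lem:rep} it suffices to study \eqref{rep}. Write $z=Y_\odot$ and
$\xi=Y_+/(1-z)$. Then
\[
\frac{dz}{ds}=\frac z2\big[K_0+2\xi(1-\xi)(K_2-K_0)-K_1+O(z)\big].
\]
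Under the stated inequality, the bracket is negative for small $z$, uniformly in
$\xi$. This gives stability. Conversely, let $K_*=\max\{K_0,(K_0+K_2)/2\}\ge K_1$.
Start on the invariant line $\xi=0$ if $K_*=K_0$, and on the invariant line
$\xi=\frac12$ otherwise. This can be arranged up to $o(1)$ by taking $W(0)$
constant, since then $y(0)=x(0)+o(1)$. On that line
\begin{equation}\label{line}
\frac{dz}{ds}=\frac12z(1-z)\big[(1-z)(K_*-K_1)+z(K_1-K_0)\big].
\end{equation}
If $K_1=K_*$, then $z$ does not decrease. If $K_1<K_*$, then $z$ reaches a fixed
level from every small positive value. The statement on games is
Lemma~\ref{lem:nash}.
\end{proof}

The two means have one interpretation. The links of a rare neutral agent break
with probability $K_1$, and she loses influence if this exceeds the average over
all links. Between two equal camps in linking equilibrium, link types are
weighted by their durations, so the average is the harmonic mean of $K_0$ and
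$K_2$. When the opinions are reshuffled over the graph, half of the links join
opposite opinions, and the average is the arithmetic mean.

The two regimes also differ in the motion along the segment. In the stable case
of Theorem~\ref{thm}(i), the sizes of the camps change by $O(\delta)$ only, by
Lemma~\ref{lem:R}(i). For the limit dynamics of case (ii) this fails whenever
$K_0\ne K_2$.

\begin{corollary}\label{cor}
Suppose $K_1>\max\{K_0,(K_0+K_2)/2\}$, $Y_+(0)>Y_-(0)>0$, and $Y_\odot(0)>0$ is
small. The solution of \eqref{rep} converges to $(1,0,0)$ if $K_2>K_0$, and to
$(\frac12,0,\frac12)$ if $K_2<K_0$.
\end{corollary}

\begin{proof}
We saw that $Y_\odot\to0$. The quantity $u=\log(Y_+/Y_-)$ satisfies
$du/ds=\frac12(K_2-K_0)(1-Y_\odot)\tanh(u/2)$.
\end{proof}

\section{An example}\label{sec:example}

Take $K_0=0.2$ and $K_2=0.6$. Their harmonic mean is $0.3$ and their arithmetic
mean is $0.4$.

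If $K_1=0.35$, the game $M$ has an internal Nash equilibrium, and bi-polarization
is stable whenever $\phi L$ is bounded. For every fixed $\phi\in(0,1)$, however
small, it is strongly unstable. Indeed, by \eqref{line}, two equal camps with any
positive fraction of neutral agents, placed on a uniformly random graph, follow a
limit trajectory that tends to neutral consensus.

If $K_1=0.5$, the polarized segment is stable in both regimes. For bounded
$\phi L$, the camps essentially keep their sizes. For fixed $\phi$,
Corollary~\ref{cor} shows that the larger camp takes over along the limit
trajectory, while the neutral opinion decays.

\section{Conclusions}\label{sec:concl}

For graphs of large degree, Theorem~\ref{thm} extends the main theorem of
\cite{WLW} in four ways:
i) it concerns the stochastic process and does not assume a mean-field equation;
ii) it shows that the criterion of \cite{WLW} holds whenever links are selected
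at a rate bounded away from zero;
iii) it gives the correct, different criterion when $\phi L\to\infty$, together
with the full limit dynamics;
iv) it covers all breaking probabilities, with or without homophily.

The proofs use classical tools: the graphical construction of the voter model
\cite{HL}, averaging by perturbed test functions \cite{Kurtz}, and matrix
concentration \cite{Tropp}. That fast voting turns a weak perturbation into a
deterministic equation is the principle behind voter model perturbations
\cite{CDP}. The reshuffling of opinions over a slowly changing graph is proved in
\cite{AHR} for a dense model with two opinions, where the limit is a diffusion.

Several questions remain. We do not treat bounded degree, such as the value $L=4$
simulated in \cite{WLW}, or the limit $\phi\to1$. The perturbation size $\delta$
and the horizon $\tau$ are fixed before $N\to\infty$, so we make no claim about a
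single neutral agent or about absorption times. Finally, at equality in
Theorem~\ref{thm}(i) we rule out exponential decay, but not slower decay.

\appendix

\section{Estimates for the graph}\label{app:graph}

For vectors, let $\ip fg=N^{-1}\sum_if_ig_i$, $\|f\|=\ip ff^{1/2}$ and
$[f]=\min_{a\in\mathbb R}\|f-a\one\|$. For matrices, $\|E\|$ is the operator
norm, $\circ$ is the entrywise product, and
\[
\|E\|_1=\frac1N\sum_{i,j}|E_{ij}|,\qquad
\|E\|_\square=\max_{\|f\|_\infty\le1}\frac1N\sum_i|(Ef)_i|\le\min\{\|E\|,\|E\|_1\}.
\]
Splitting into opinion blocks gives $\|\sK\circ E\|\le9\|E\|$. Comparison with
the Frobenius norm gives
\begin{equation}\label{frob}
|E_{ij}|\le|f_i|/N\ \text{ for all }i,j\quad\Longrightarrow\quad\|E\|\le\|f\|.
\end{equation}
Constants $c,C>0$ do not depend on $N$ and may change from line to line. Put
\[
B=A/L,\qquad d=B\one,\qquad P=\diag(d)^{-1}B,\qquad S=B-B^\top .
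\]
Given the path of the opinions, define $W(t)$ by $\dot W=\rho\,\mathcal TW$, with
$W(0)$ from Definition~\ref{def:adm} and
\[
(\mathcal TE)_{ij}=-\sK_{ij}E_{ij}+\frac1{2N}\sum_k\big(\sK_{ik}E_{ik}+\sK_{kj}E_{kj}\big).
\]
Let $\mathcal U(t,t')$ be the solution operator of this equation. It is the
forward evolution of a Markov chain on ordered pairs, in which each coordinate is
resampled uniformly at rate $\rho\sK_{ij}/2$. Over a time $1/\rho$, every
transition probability is at least $c/N^2$, as is seen by resampling each
coordinate exactly once. Hence, if the entries of $E$ sum to zero,
\begin{equation}\label{doeblin}
\|\mathcal U(t,t')E\|_1\le Ce^{-c\rho(t-t')}\|E\|_1 .
\end{equation}

We use the matrix Freedman inequality \cite[Corollary 1.3]{Tropp}. Suppose that
an $N\times N$ martingale starts at $0$ and has increments $D$ of norm at most
$b$. Suppose also that the sums of the conditional expectations of $DD^\top$ and
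of $D^\top D$ have norm at most $v$. Then its norm ever reaches $u$ with
probability at most $2N\exp(-u^2/(2v+2bu/3))$. The inequality passes to finite
Markov chains in continuous time by discretizing time.

\begin{lemma}\label{lem:graph}
The matrix $W(t)$ is symmetric, and its entries lie in $[c/N,C/N]$ and sum to
$N$. For every $\tau$, whp the following hold uniformly for $t\le\tau/\hat\rho$,
with $c,C$ depending only on $K$ and $C_0$.
\begin{enumerate}
\item[(a)] All in- and out-degrees lie in $[cL,CL]$.
\item[(b)] $\|B-W\|_\square=o(1)$.
\item[(c)] If $\rho\le1$, then $\|S\|\le C_\tau L^{-1/4}$, and
$[e^{u(P-I)}f]\le Ce^{-cu}[f]$ for all $f$ and $u\ge0$.
\end{enumerate}
Whenever (a) holds, the drift of $S$ has operator norm at most $C\rho\|S\|$.
\end{lemma}

\begin{proof}
We use the time $s=\rho t$, in which the horizon is polynomial in $N$. Let
$K_{\min}=\min_rK_r$. Symmetry, positivity and the total sum of $W$ are
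preserved. With $w=W\one$ and $r^W=(\sK\circ W)\one$, we have
\[
\frac{dw_i}{ds}=\frac{\ip\one{r^W}-r^W_i}2,\qquad
\frac{dW_{ij}}{ds}=-\sK_{ij}W_{ij}+\frac{r_i^W+r_j^W}{2N}.
\]
Since $K_{\min}w_i\le r_i^W\le w_i$ and $\ip\one w=1$, the first equation bounds
$w_i$ above and below. The second then bounds $NW_{ij}$.

(a) While all degrees are $O(L)=o(N)$, an in- or out-degree $D$ increases at a
rate in $[K_{\min}L/4,L]$ and decreases at a rate in $[K_{\min}D/2,D/2]$. Below
$K_{\min}L/4$, an increase is thus at least twice as likely as a decrease. Above
$4L/K_{\min}$ the reverse holds. Choose a band of width $cL$ in each of these
regions, outside the initial range. By the gambler's ruin bound, an attempt to
cross a band outwards succeeds with probability $O(2^{-cL})$. Whp there are only
polynomially many attempts. From now on we stop the process when (a) fails.

(b) Let $r=(\sK\circ B)\one$ and $r'=(\sK\circ B)^\top\one$. Write $i\nsim j$ if
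$i$ and $j$ are distinct and not adjacent, and let
$n_i=\#\{j:i\nsim j\}=N-O(L)$. The drift of $B_{ij}$ is
\begin{equation}\label{driftB}
-\sK_{ij}B_{ij}+\frac{1_{\{i\nsim j\}}}2\Big(\frac{r_i}{n_i}+\frac{r'_j}{n_j}\Big).
\end{equation}
It differs from $\mathcal TB$ by a matrix whose absolute row and column sums, and
hence whose operator norm, are $O(L/N)$. The martingale part of $B$ has jumps of
norm $O(1/L)$. Each agent takes part in moves at rate $O(L)$, so both quadratic
variations grow at rate $O(1/L)$ in norm. By the Freedman inequality, the
martingale moves by more than $L^{-1/4}$ during a given unit interval with
probability at most $2Ne^{-c\sqrt L}$. Whp this happens in no unit interval up to
the horizon. As $\mathcal T$ is bounded for the operator norm, Gronwall's
inequality gives, for each fixed $s_0$,
\[
\|B(t)-\mathcal U(t,t')B(t')\|=o(1)\qquad\text{uniformly for }0\le\rho(t-t')\le s_0 .
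\]
For $\rho t\le s_0$, take $t'=0$ to obtain $\|B(t)-W(t)\|=o(1)$. For
$\rho t>s_0$, take $t'=t-s_0/\rho$ and apply \eqref{doeblin} to $B(t')-W(t')$.
This gives $\|B(t)-W(t)\|_\square\le o(1)+Ce^{-cs_0}$, and $s_0$ is arbitrary.

(c) Put $\tilde r=r-r'=(\sK\circ S)\one$. By \eqref{driftB}, the drift of
$S_{ij}$ is exactly
\[
-\sK_{ij}S_{ij}+\frac{1_{\{i\nsim j\}}}2\Big(\frac{\tilde r_i}{n_i}-\frac{\tilde r_j}{n_j}\Big).
\]
By \eqref{frob} this matrix has norm at most $C\|S\|$, which proves the last
sentence of the lemma. If $\rho\le1$, the horizon is $s\le\tau$. Since
$\|S(0)\|\le2L^{-1/4}$, Gronwall's inequality bounds $\|S\|$. On this horizon we
also have $\|B-W\|=o(1)$. Thus $P_W=\diag(w)^{-1}W$ satisfies
$\|P-P_W\|\le C\|B-W\|+C\|d-w\|=o(1)$, again by \eqref{frob}. The stochastic
matrix $P_W$ preserves the measure $w/N$, and $(P_W)_{ij}\ge cw_j/N$. It
therefore has norm at most $1-c$ on $L^2(w)$ modulo constants. Since
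$P\one=\one$, the matrix $P$ acts on this quotient too, with norm at most
$1-c/2$. The quotient norm is equivalent to $[\,\cdot\,]$, and the claim follows.
\end{proof}

\begin{remark}\label{rem:adm}
For frozen opinions, the linking dynamics is reversible for the law proportional
to $\prod_{(i,j):A_{ij}=1}\sK_{ij}^{-1}$. This law and the uniform law are both
obtained by linking pairs independently with probabilities of order $L/N$,
orienting the links by fair coins, and conditioning their number to equal its
mean $NL$. An integer mean of a sum of independent Bernoulli variables is a mode
\cite{Darroch}, so the conditioning event has probability at least $N^{-2}$. The
Chernoff and Freedman inequalities then give admissibility whp. For $W(0)$ one
takes the unconditioned mean of $B$, with its diagonal filled in and its total
sum rescaled.
\end{remark}

\section{Proof of Lemma \ref{lem:R}}\label{app:R}

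Here $\rho\ge c$. Fix $\tau$. The symbol $o(1)$ denotes terms that tend to zero
in probability, uniformly for $t\le\tau$. Indices $m,n$ range over $\{+,-\}$. Put
\[
\eta=\one_\odot,\quad z=x_\odot,\quad Z(t)=\int_0^tz,\quad
v_m=\bar f\,\ip{\one_m}{W\eta},\quad v=v_++v_-,\quad\kappa=\rho K_1 .
\]
The entry bounds for $W$ give $(W\eta)_i\le Cz$ and $v_m\le Cz$.

\medskip\noindent\emph{Step 1: distance from equilibrium.}
An opinion change needs a neutral student or a neutral teacher. By
Lemma~\ref{lem:graph}(a), changes occur at total rate at most $CNz$. Their number
up to time $t$ is therefore at most $N(CZ(t)+o(1))$, and
\begin{equation}\label{move}
|x(t)-x(0)|\le CZ(t)+o(1).
\end{equation}
Let $W^*_{ij}=M_{X_iX_j}/(Nx^\top Mx)$. Its entries sum to $N$, and
$\mathcal TW^*=0$. An opinion change moves $W^*$ by $O(1/N)$ in $\|\cdot\|_1$.
Hence \eqref{doeblin} and \eqref{move} give, whp,
\begin{equation}\label{err}
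\Delta(t):=\|W-W^*\|_1+|x(t)-(\xi_+,0,\xi_-)|\le C\big(e^{-ct}+\delta+Z(t)\big).
\end{equation}
Note that $z\le\Delta$.

\medskip\noindent\emph{Step 2: drifts.}
The drift of $\eta_i$ is $(P\eta)_i-\eta_i$. By Lemma~\ref{lem:graph}(b), we may
replace $(P\eta)_i$ by $(W\eta)_i/w_i$, with an absolute error whose average over
$i$ is $o(1)$. With average absolute error $O(\Delta)$, we may replace
$(W\one_m)_i$ by $\xi_mM_{mX_i}/\bar f$ and, for non-neutral $i$, replace $w_i$
by $f_{X_i}/\bar f$. The neutral agents contribute $O(z^2)$ to the average of
$(W\eta)_i/w_i$. Writing $\cL$ for the drift, we obtain
\begin{equation}\label{dz}
\cL z=\sum_n\frac{v_n}{f_n}-z+O(z\Delta)+o(1).
\end{equation}

If agent $i$ changes her opinion, then by the symmetry of $W$ the jump of $v_m$ is
$\bar f(W\one_m)_i/N$ times the jump of $\eta_i$, plus $O(z/N+N^{-2})$. The same
replacements show that opinion updates contribute
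\[
\sum_nG_{mn}v_n-v_m+O(z\Delta)+o(1)\quad\text{to }\cL v_m,
\qquad\text{where }G_{mn}=\frac{\xi_mM_{mn}}{f_n}.
\]
The columns of $G$ sum to one. The motion of $W$ contributes exactly
\[
-\kappa v_m+\frac{\rho\bar f}2\big(z\ip{\one_m}{r^W}+x_m\ip\eta{r^W}\big).
\]
Here $\ip{\one_m}{r^W}=\xi_m/\bar f+O(\Delta)$ and
$\ip\eta{r^W}=K_1v/\bar f+O(z^2)$. Altogether,
\begin{equation}\label{dv}
\cL v_m=\sum_nG_{mn}v_n-(1+\kappa)v_m+\frac{\kappa\xi_m}2\Big(v+\frac z{K_1}\Big)
+O\big((1+\kappa)z\Delta\big)+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: a Lyapunov function.}
Define
\[
g=\big((1+\kappa)I-G^\top\big)^{-1}(1/f_+,1/f_-)^\top,\qquad
\bar g=\sum_m\xi_mg_m,\qquad V=z+\sum_m(g_m+\bar g)v_m .
\]
The Neumann series gives $0<g_m\le1/\kappa$, so $z\le V\le Cz$. Apart from the
error terms, \eqref{dv} yields
\[
\sum_mg_m\cL v_m=-\sum_n\frac{v_n}{f_n}+\frac{\kappa\bar g}2\Big(v+\frac z{K_1}\Big),
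\qquad
\bar g\,\cL v=\frac{\kappa\bar g}2\Big(\frac z{K_1}-v\Big).
\]
Adding \eqref{dz}, and using $(1+\kappa)g_m\le C$, we find
\begin{equation}\label{dV}
\cL V=\Big(\frac{\kappa\bar g}{K_1}-1+O(\Delta)\Big)z+o(1).
\end{equation}

We now compute $\kappa\bar g$. The vector $p_m=\xi_mf_m/\bar f$ satisfies $Gp=p$.
The vector $(\xi_m-p_m)_m$ has sum zero, so it is multiplied under $G$ by the
second eigenvalue $\lambda$, where
$1-\lambda=G_{+-}+G_{-+}=\bar f/(K_2f_+f_-)$. Since
$\kappa/(\kappa+1-\lambda)=\theta$,
\[
\kappa\big((1+\kappa)I-G\big)^{-1}(\xi_+,\xi_-)^\top=\theta(\xi_+,\xi_-)^\top+(1-\theta)p .
\]
Pairing with $(1/f_+,1/f_-)$ shows that $\kappa\bar g/K_1=R(\xi,\rho)$.

\medskip\noindent\emph{Step 4: conclusion.}
The jumps of $V$ are $O(1/N)$ and occur at rate at most $N$, so its martingale
part is $o(1)$. By \eqref{err}, \eqref{dV} and Gronwall's inequality,
\begin{equation}\label{exp}
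V(t)=V(0)\exp\Big(\int_0^ta\Big)+o(1),\qquad
\Big|a(t)-(R-1)\frac zV\Big|\le C\big(e^{-ct}+\delta+Z(t)\big),
\end{equation}
where $z/V\in[c,1]$ (we set $z/V=1$ if $z=0$). The constants do not depend on
$\tau$, $\delta$ or $\xi$.

(i) Fix $\varepsilon_1$ small in terms of $\gamma_0$, and let
$\delta\le\varepsilon_1$. While $Z\le\varepsilon_1$, \eqref{exp} gives
$z(t)\le C\delta e^{-ct}+o(1)$, and hence $Z\le C\delta+o(1)$. For small $\delta$
the level $\varepsilon_1$ is therefore whp not reached. The bound on
$|x(t)-x(0)|$ follows from \eqref{move}.

(ii) With $\varepsilon_1$ as before, and while $Z(t)\le\varepsilon_1$,
\eqref{exp} gives $z(t)\ge ce^{c(t-t')}z(t')-o(1)$ for all $t'\le t$. Taking
$t'=0$ shows that whp $Z$ reaches $\varepsilon_1$ at a time
$t_1\le\tau(\delta)$. Integrating over $t'$ gives
$\varepsilon_1=Z(t_1)\le Cz(t_1)+o(1)$.

(iii) On the event that $z(t)\le C_1\delta e^{-\gamma t}$ for all $t\le\tau$, we
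have $Z\le C_1\delta/\gamma$. Then \eqref{exp} gives
$z(\tau)\ge c\delta\exp(-C(1+C_1/\gamma)\delta\tau)-o(1)$. For small $\delta$ and
large $\tau$ the two bounds are incompatible, so the probability of the event
tends to zero. \qed

\section{Proof of Lemma \ref{lem:rep}}\label{app:rep}

Here $1/(C_0L)\le\rho\to0$. Fix $\tau$. The value $y_\odot(0)$ is bounded away
from $0$ and $1$, and $|dY_\odot/ds|\le Y_\odot(1-Y_\odot)$. We can thus choose
$\delta'>0$ with $Y_\odot\in[2\delta',1-2\delta']$ on $[0,\tau]$. Call a state
\emph{good} if its graph satisfies Lemma~\ref{lem:graph}(a),(c) and
$y_\odot\in[\delta',1-\delta']$. Constants may now depend on $\tau$ and
$\delta'$, and all estimates are uniform over good states.

Put $\ell=\log N$ and $T=3\ell^2$. We write $\tO(b)$ for a quantity bounded by
$C\ell^Cb$, and call a quantity \emph{negligible} if it is $O(N^{-k})$ for every
$k$. Let $\eta=\one_\odot$ and $\chi=\one_+$; the case $\chi=\one_-$ is
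symmetric. When $i$ consults $j$, the new values are
\begin{equation}\label{rule}
\eta_i\leftarrow\eta_j,\qquad\chi_i\leftarrow\chi_i+\eta_i\chi_j-\chi_i\eta_j .
\end{equation}
Since $y_+=\ip d\chi$, opinion updates give $y_+$ the drift
\[
Q=\ip\eta{S\chi}.
\]
The bound $|Q|\le\|S\|$ is too weak on times of order $1/\rho$, which may be of
order $L$. We first study the \emph{frozen process}, in which only the opinions
evolve, started from a good state. In Lemmas~\ref{lem:cum}--\ref{lem:corr}, $\E$
refers to this process.

\subsection*{Exploration}

Give each agent the times of a rate-one Poisson process on $[0,T]$. Mark each of
these updates with an independent uniform teacher. A mark equals any given agent
with probability at most $C/L$. A \emph{backward path} runs down the time line of
an agent, and at each update either stays or jumps to the mark. The expected
number of backward paths through $n_*=\lceil8T\rceil$ updates is at most
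$N(2T)^{n_*}/n_*!$, which is negligible. Let $\mathcal G$ be the event that there
is none.

By \eqref{rule}, a value of $\eta$ is found by following the path that always
jumps. To find $X_k(t)$, go to the last update of $k$ before $t$, and find by two
such paths whether $k$ or the mark was neutral just before it. If so, continue
from the mark, and otherwise continue from $k$. Repeat until time $0$. Whenever
this exploration visits a new agent, it \emph{opens} her, that is, it reads all
her updates and marks. On $\mathcal G$, it opens a set $\Omega_k$ of at most
$3n_*^2$ agents and reads at most $3n_*^3$ marks. Every opened agent other than
$k$ is a mark read earlier. Hence
\begin{equation}\label{hit}
\Pr(i\in\Omega_k,\ \mathcal G)=\tO(1/L)\qquad(i\ne k).
\end{equation}

\begin{lemma}\label{lem:cum}
Let $F_1,F_2,F_3$ be bounded functions of the opinions of three distinct agents
$k_1,k_2,k_3$, respectively, at a time $t\le T$. Then $\Cov(F_1,F_2)=\tO(L^{-1})$,
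and the joint cumulant of $F_1,F_2,F_3$ is $\tO(L^{-2})$.
\end{lemma}

\begin{proof}
Abort each exploration, with a default output, if it needs more than $3n_*^3$
marks. This has a negligible effect. Take three independent copies of all updates
and marks. For each nonempty $J\subseteq\{1,2,3\}$, perform a separate run of the
explorations $a\in J$, in increasing order. If exploration $a$ opens an agent not
yet opened in that run, it takes her data from copy $a$. Otherwise it uses the
data already assigned to her. Let $F^J$ be the product of the resulting values
$F_a$. It has the correct law, and it depends only on the copies in $J$. The
cumulant is therefore the expectation of
\begin{equation}\label{cum}
F^{123}-F^{12}F^3-F^{13}F^2-F^{23}F^1+2F^1F^2F^3 .
\end{equation}

Let $U_a$ consist of $k_a$ and all marks read from copy $a$ in any run. Suppose
that $U_a$ is disjoint from the other two sets. By induction over the openings in
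each run, exploration $a$ opens only agents of $U_a$ and reads only copy $a$,
while the others open no agent of $U_a$ and never read copy $a$. Thus
$F^{J\cup\{a\}}=F^JF^a$ for $a\notin J$, and \eqref{cum} vanishes.

If no $U_a$ is disjoint from the others, then
$|U_1\cup U_2\cup U_3|\le\sum_a|U_a|-2$. Reveal one at a time the $\tO(1)$ marks
read in all runs. At least two of them must then equal one of $k_1,k_2,k_3$ or an
earlier mark. Each does so with conditional probability $\tO(1/L)$, so this event
has probability $\tO(L^{-2})$. The covariance is treated in the same way, with
$F^{12}-F^1F^2$ and one coincidence.
\end{proof}

\subsection*{The frozen process}

\begin{lemma}\label{lem:frozen}
For $t\le T$ and all opinions $m,n$,
\begin{equation}\label{mix}
\E|\pi_{mn}(t)-y_m(0)y_n(0)|+\E|x_m(t)-y_m(0)|\le Ce^{-ct}+o(1).
\end{equation}
Moreover, $\E Q(T)=\tO(L^{-5/4})$.
\end{lemma}

\begin{proof}
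\emph{Means.} Let $\bar\eta=\E\eta$, $\bar\chi=\E\chi$ and $p_t=e^{t(P-I)}$. By
Lemma~\ref{lem:graph}(c), the oscillation of $p_tf$ is at most
$C\sqrt Ne^{-ct}\|f\|_\infty$. For bounded $f$ it is negligible once $t$ is of
order $\ell^2$. Since $\bar\eta(t)=p_t\eta(0)$, there is a constant $\alpha$ with
$\|\bar\eta(t)-\alpha\one\|\le Ce^{-ct}$, and $\bar\eta_i(t)-\alpha$ is
negligible for $t\ge\ell^2$. From $|Q|\le\|S\|$ we get
$\E y(t)=y(0)+O(T\|S\|)=y(0)+o(1)$. Thus $\alpha=y_\odot(0)+o(1)$ is bounded away
from $0$ and $1$.

By \eqref{rule} and Lemma~\ref{lem:cum},
\begin{equation}\label{chi}
\frac{d\bar\chi_i}{dt}=\bar\eta_i(P\bar\chi)_i-\bar\chi_i(P\bar\eta)_i+\tO(1/L).
\end{equation}
The right side is $\alpha(P-I)\bar\chi$ plus a vector of norm at most
$Ce^{-ct}+\tO(1/L)$. Duhamel's formula gives $[\bar\chi(t)]\le Ce^{-ct}+o(1)$.
Together with $\ip d{\bar\chi}=y_+(0)+o(1)$, this shows
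$\|\E\one_m(t)-y_m(0)\one\|\le Ce^{-ct}+o(1)$ for all $m$. By
Lemma~\ref{lem:cum}, each of $(B\one_n)_i$, $x_m$ and $y_m$ has variance
$\tO(1/L)$. Hence $\E\|B\one_n-y_n(0)d\|\le Ce^{-ct}+o(1)$. As
$\pi_{mn}=\ip{\one_m}{B\one_n}$, we obtain \eqref{mix}.

\emph{Covariances.} For $t\ge\ell^2$, equation \eqref{chi} reads
$d\bar\chi/dt=\alpha(P-I)\bar\chi+\tO(1/L)$ in every coordinate. So there is a
constant $\beta\in[0,1]$ with $\bar\chi_i(t)=\beta+\tO(1/L)$ for all $i$ and all
$t\in[2\ell^2,T]$. We work on this interval and put
\[
\zeta=\chi-\frac\beta{1-\alpha}(\one-\eta),\qquad\Gamma_{ij}=\Cov(\eta_i,\zeta_j).
\]
The vector $\zeta$ is a bounded linear combination of $\one_+$ and $\one_-$. It
therefore obeys the same rule \eqref{rule} as $\chi$, and $\eta_i\zeta_i=0$. Also
$\E\zeta_i=\tO(1/L)$. It follows that $\Gamma_{ij}$ and $\E[\eta_i\zeta_j]$ are
$\tO(1/L)$ for all $i,j$, \emph{including $i=j$}.

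Two agents never change simultaneously, so for $i\ne j$
\[
\dot\Gamma_{ij}=((P-I)\Gamma)_{ij}+\sum_kP_{jk}\Cov(\eta_i,\ \eta_j\zeta_k-\zeta_j\eta_k).
\]
In general, $\Cov(F_1,F_2F_3)$ equals
$\E F_2\Cov(F_1,F_3)+\E F_3\Cov(F_1,F_2)$ plus the joint cumulant. For
$k\notin\{i,j\}$, Lemma~\ref{lem:cum} thus shows that the covariance in the sum
is $\alpha(\Gamma_{ik}-\Gamma_{ij})+\tO(L^{-2})$. For $k=i$ it equals
$-\bar\eta_i\E[\eta_j\zeta_i]-(1-\bar\eta_i)\E[\eta_i\zeta_j]$. This differs from
$\alpha(\Gamma_{ii}-\Gamma_{ij})$ by $\tO(1/L)$, and it has weight
$P_{ji}=O(1/L)$. Finally $P_{jj}=0$. Therefore
\begin{equation}\label{Gamma}
\dot\Gamma=(P-I)\Gamma+\alpha\Gamma(P-I)^\top+H,\qquad H_{ij}=\tO(L^{-2})\quad(i\ne j).
\end{equation}
On the diagonal, $\Gamma_{ii}=-\bar\eta_i\E\zeta_i$, and
$d\,\E\zeta_i/dt=\sum_kP_{ik}\E[\eta_i\zeta_k-\zeta_i\eta_k]=\tO(1/L)$. Hence
$H_{ii}=\tO(1/L)$.

By Duhamel's formula,
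\[
\Gamma(T)=p_{\ell^2}\Gamma(2\ell^2)p_{\alpha\ell^2}^\top
+\int_0^{\ell^2}p_uH(T-u)p_{\alpha u}^\top\,du .
\]
The first term is a constant matrix up to a negligible error. Conditioning on the
last jump shows that $p_u(i,k)\le C/L$ for $k\ne i$. Thus
$\sum_kp_u(i,k)p_{\alpha u}(j,k)\le C/L$ for $i\ne j$, and the off-diagonal
entries of the integral are $\tO(L^{-2})$. We conclude that
$\Gamma_{ij}(T)-\Gamma_{ji}(T)=\tO(L^{-2})$. At time $T$, up to negligible terms,
\[
\E Q=\frac1N\sum_{i,j}B_{ij}\E[\eta_i\chi_j-\chi_i\eta_j]
=\frac1N\sum_{i,j}B_{ij}(\Gamma_{ij}-\Gamma_{ji})+\alpha\ip\one{S\,\E\zeta}.
\]
The right side is $\tO(L^{-2})+\tO(\|S\|/L)=\tO(L^{-5/4})$.
\end{proof}

\subsection*{A corrector}

For a state $(A,X)$, let $h(A,X)=\int_0^T\E Q(t)\,dt$, computed for the frozen
process started at that state. Let $\cL$ be the generator of the full process.

\begin{lemma}\label{lem:corr}
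At good states, $h$ and all its jumps are $o(1)$, and $\cL h=-Q+o(\rho)$. The sum
of the squared jumps of $h$, weighted by their rates, is $o(\rho)$.
\end{lemma}

\begin{proof}
We have $|h|\le T\|S\|=o(1)$. Write $Q_A(X)$ to show the arguments of $Q$.
Expanding the bilinear form gives
\begin{equation}\label{lip}
|Q_A(X')-Q_A(X)|\le\frac1N\sum_{k:X'_k\ne X_k}\psi_k,\qquad
\psi_k=|(S\chi)_k|+|(S\eta)_k|+\|S\|,
\end{equation}
where $\psi$ is evaluated at $X$. Note that $\psi_k\le C$ and
$\|\psi\|\le3\|S\|$. The complement of $\mathcal G$ contributes negligibly to all
sums below, so we work on $\mathcal G$.

\emph{Opinion updates.} Their contribution to $\cL h$ is $\E Q(T)-Q$. By
Lemma~\ref{lem:frozen} and $\rho\ge1/(C_0L)$, this is $-Q+o(\rho)$. Changing the
initial opinion of $i$ can affect $X_k(t)$ only if $i\in\Omega_k$. By
\eqref{lip}, the corresponding jump of $h$ is at most
\[
b_i=\int_0^T\E\Big[\frac{1_{\mathcal G}}N\sum_k1_{\{i\in\Omega_k\}}\psi_k\Big]dt
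\]
up to a negligible term. We have $\max_ib_i=\tO(1/L)$ by \eqref{hit}, and
$\sum_ib_i=\tO(\|S\|)$ since $|\Omega_k|=\tO(1)$. So
$\sum_ib_i^2=\tO(L^{-5/4})=o(\rho)$.

\emph{Link moves.} For a move $A\to A'$, couple the frozen processes $X(t)$ and
$X'(t)$ on the two graphs as follows. Keep all update times.
\begin{itemize}
\item If an agent exchanges teacher $j$ for $j'$, replace her marks $j$ by $j'$.
\item If she loses teacher $j$, resample her marks $j$.
\item If she gains teacher $j$, replace each of her marks by $j$ independently,
with probability one over her new out-degree.
\end{itemize}
For a given move, some mark is altered with probability $\tO(1/L)$. Now condition
on the original updates and marks, and fix one mark $j$ of an agent $i$. The sum
over all moves of the rate times the probability of altering this mark is
$O(\rho)$. Indeed, the link $(i,j)$ moves at rate at most $\rho$, while $i$ gains
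teachers at rate $O(\rho L)$ and each gain alters the mark with probability
$O(1/L)$.

Put $D=Q_{A'}-Q_A$, so that $|D|\le4/(NL)$. The jump of $h$ is the integral over
$t\in[0,T]$ of
\[
\E\big[Q_A(X')-Q_A(X)\big]+\E D(X)+\E\big[D(X')-D(X)\big].
\]
We sum each term over the moves, weighted by their rates, whose total is at most
$\rho NL$. For the first term, $X'_k(t)\ne X_k(t)$ requires that one of the
$\tO(1)$ marks read by the original exploration of $k$ be altered. By
\eqref{lip}, the sum of the absolute values is
$\tO(\rho)\,\E\|\psi\|=\tO(\rho\|S\|)$. The second term sums to
$\E\ip{\eta(t)}{(\cL S)\chi(t)}$, with $\cL S$ evaluated at the initial state.
This is $O(\rho\|S\|)$ by Lemma~\ref{lem:graph}. The third term is
$\tO(1/(NL^2))$ for each move, so it sums to $\tO(\rho/L)$. Thus link moves
contribute $\tO(\rho L^{-1/4})=o(\rho)$ to $\cL h$.

For a single move, the first term is $\tO(1/L)$ and the others are $O(1/(NL))$.
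The weighted sum of the squared jumps is therefore
$\tO(\rho\|S\|/L)+\tO(\rho/(NL))=o(\rho)$.
\end{proof}

\subsection*{Averaging}

We return to the full process. Let $\sigma$ be the minimum of $\tau/\rho$ and the
first time at which the state is not good. Dynkin's formula, Doob's inequality
and Lemma~\ref{lem:corr} give
\begin{equation}\label{noQ}
\sup_{t\le\sigma}\Big|\int_0^tQ\Big|\to0\qquad\text{in probability}.
\end{equation}
The same holds with $\chi=\one_-$. Since $\sum_my_m=1$, the integrated opinion
drift of every $y_m$ vanishes.

Next fix $u>0$ and $t\ge u$. On $\{\sigma>t-u\}$, couple the full process on
$[t-u,t]$ with the process frozen at time $t-u$. Use the same update times, and
couple the choices of teachers maximally. An expected fraction at most $\rho u$
of the links moves, and the frozen matrix $P$ has bounded column sums. The
expected fraction $q$ of agents on which the two processes differ therefore
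satisfies $\dot q\le Cq+C\rho u$, so $q=o(1)$. By the degree bounds, the link
fractions $\pi_{mn}$ of the two processes also differ by $o(1)$ in expectation.
Now \eqref{mix}, together with $y_m=\sum_n\pi_{mn}$, gives
\begin{equation}\label{avg}
\E\Big[1_{\{\sigma\ge t\}}\big(|\pi_{mn}(t)-y_m(t)y_n(t)|+|x_m(t)-y_m(t)|\big)\Big]
\le Ce^{-cu}+o(1),
\end{equation}
uniformly in $t\ge u$.

A link move changes $y$ only when the teacher keeps the link. The new student
then holds opinion $m$ with probability $x_m+O(L/N)$. So link moves give $y_m$
the drift
\[
\frac\rho2\Big(x_m\sum_{m',n}K_{m'n}\pi_{m'n}-\sum_nK_{mn}\pi_{mn}\Big)+O(\rho L/N).
\]
Integrate over $[0,t]$ and apply \eqref{avg}, letting $N\to\infty$ and then
$u\to\infty$. The initial interval $[0,u]$ contributes $O(\rho u)=o(1)$. The
martingale part of $y_m$ has quadratic variation
$O(\tau/(\rho N)+\tau/(NL))=o(1)$, because $\rho N\ge N/(C_0L)\to\infty$. With
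\eqref{noQ}, we obtain
\[
y_m(t)=y_m(0)+\frac\rho2\int_0^ty_m\big(y^\top Ky-(Ky)_m\big)\,dt'+o(1)
\]
in probability, uniformly for $t\le\sigma$. Since $\widetilde M_{mn}=1-K_{mn}$,
this is \eqref{rep} in the time $s=\rho t$. Gronwall's inequality gives
$\sup_{t\le\sigma}|y(t)-Y(\rho t)|\to0$. By Lemma~\ref{lem:graph} and the choice
of $\delta'$, whp $\sigma=\tau/\rho$. The statement on $x$ follows from
\eqref{avg}. \qed

\end{document}
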